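# The Price of Compression: Approximation Thresholds for Communication, Caching, and Computation Placement with Linear Costs and Symmetric Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache-enabled computing network serves a request by moving data to a processor and then moving a result, often much smaller, to the user. The LOAM framework of Zhang and Yeh jointly optimizes forwarding, data caching, result caching, and computation placement, but its guarantees do not bound the ratio of the achieved cost to the minimum. We ask what ratio is attainable.

For linear costs and symmetric links, we give bounds that depend only on the compression ratio $\Lambda$, the largest ratio of data size to result size. With arbitrary processors, the approximation threshold is the root of $\gamma=1+2\Lambda e^{-\gamma}$, up to an additive $O(1/\ln\Lambda)$. With related processors, which differ only in speed and price, we obtain ratio $(1+o(1))\ln\ln\Lambda$. This is optimal unless P = NP when storage is billed per item and $\Lambda$ may grow exponentially.

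With related processors and storage billed per bit, computation reuse makes the problem exponentially easier to approximate. For $|\mathcal F|$ computations, ratio $(1-\varepsilon)\ln|\mathcal F|$ is NP-hard without reuse, while $(1+o(1))\ln\ln|\mathcal F|$ is attainable with it. For convex costs evaluated at mean loads, the algorithms give capacity-augmentation guarantees using correlated random placements.

## 1 Introduction

Data-intensive applications often turn large inputs into small outputs. A renderer turns a scene into a frame, and an inference service turns a stored model into a label. A network running such applications must decide where to keep the data, where to compute, and whether to keep results for reuse. Zhang and Yeh's LOAM [1] combines these decisions into one cost minimization problem, with arbitrary topology and elastic caches.

Existing guarantees for such networks mostly concern objectives other than the cost. LOAM's offline guarantee concerns a *gain*, the difference between a worst-case cost and the achieved cost. Its online guarantee is an additive bound that depends on the solution used for comparison. Gain objectives are also standard in cache networks without computation [2, 3]. DECO [4] optimizes throughput, and a recent algorithm for computation reuse [5] is near-optimal for a single-station subproblem. None of these bounds the cost ratio in LOAM.

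Facility location supplies cost ratios for neighboring problems. Metric data placement has constant-factor algorithms [6, 7], but involves no computation. Once a route must pass through a processor, service costs are no longer metric. The general non-metric algorithm [8] then gives a ratio logarithmic in the number of tasks. Multicommodity facility location also has logarithmic guarantees [9], while constant factors are known for service installation costs under an ordering assumption [10].

We ask which feature of a computing network determines how well its cost can be minimized, and whether reuse makes this harder. For linear costs and symmetric links, network size plays no role in our upper bounds. They depend on how much computation shrinks the data and on how the processors differ.

Our contributions are as follows. All assume symmetric links, and the first three assume linear costs.

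- For arbitrary processors, we determine the approximation threshold for each fixed $\Lambda$ up to an additive term that vanishes as $\Lambda$ grows. The threshold is $\ln\Lambda-\ln\ln\Lambda+O(1)$.
- For related processors, we give a $(1+o(1))\ln\ln\Lambda$ approximation. We prove a matching lower bound for per-item billing when $\Lambda$ is part of the input.
- For per-bit billing, reuse allows $\Lambda$ to be replaced by $\min\{\Lambda,|\mathcal F|\}$ at an additive constant loss. For related processors this gives an exponential separation from the problem without reuse.
- For convex costs, a correlated random placement matches the optimal cost at mean loads if capacities are scaled by essentially the same factors, doubled on links.

The closest earlier analysis is that of Fernandes et al. [11]. They obtain tight thresholds for facility location under relaxed triangle inequalities by combining scaled Chudak–Shmoys rounding [12, 13] with the Guha–Khuller reduction [14]. Section 3 follows that plan, with the added difficulty that a task can use two kinds of cache. Our main new tool is the thinning lemma of Section 4. The sampling built on it is in the spirit of quasi-uniform sampling [15, 16], and Section 6 uses the decomposition of Carr and Vempala [17].

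## 2 Network model

### 2.1 Cache-enabled computing network

We use the model of [1]. The network $(\mathcal V,\mathcal E)$ is connected, and every link exists in both directions. There is a data catalog $\mathcal C$ and a computation catalog $\mathcal F$. Object $k$ has size $L^{\rm d}_k>0$ and is held permanently by a nonempty set of servers. Computation $m$ on $k$ has result size $L^{\rm c}_{mk}>0$ and workload $W_{vmk}\ge0$ at node $v$. A *task* is a node requesting a pair $(m,k)$ at a given rate.

A *strategy* specifies fractions at every node. A computation request is answered from the result cache, forwarded to a neighbor, or computed locally. Local computation issues a data request, which is forwarded until a data cache or a server answers it. Responses retrace their requests. The fraction answered from a cache equals the probability that the item is stored there.

As in [1], strategies are *loop-free*: for each type of request, the links with positive forwarding fractions form an acyclic graph. A strategy is *deterministic* if all its fractions are 0 or 1.

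A strategy induces link rates $F_{uv}$, processor workloads $G_v$, and expected cache occupancies $Y_v$. We call these its *loads*. The objective is

$$T=\sum_{(u,v)\in\mathcal E}D_{uv}(F_{uv})+\sum_v C_v(G_v)+\sum_v B_v(Y_v),\tag{1}$$

where each function is convex, nondecreasing, and zero at zero.

Occupancy counts items under *per-item billing*, as in the problem statement of [1]. It weights items by size under *per-bit billing*, as in the marginal costs of [1]. Results hold for both unless we specify one.

We assume symmetric links, $D_{uv}=D_{vu}$, throughout. Until Section 6 costs are linear, with nonnegative link, processor, and storage prices $d_{uv}$, $c_v$, $b_v$. The *compression ratio* is

$$\Lambda=\max\Big\{1,\ \max_{m,k}L^{\rm d}_k/L^{\rm c}_{mk}\Big\}.$$

Processors are *related* if $W_{vmk}=\sigma_vw_{mk}$ for nonnegative $\sigma_v$ and $w_{mk}$. They are *identical* if $c_vW_{vmk}$ does not depend on $v$.

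### 2.2 A placement reformulation

Linear costs separate over data objects. Fix an object $k$ and divide its costs by $L^{\rm d}_k$. Let $d$ be the shortest-path distance under the link prices.

Task $j$ has requester $i_j$, computation $m_j$, and rate $r_j$. Put

$$\lambda_j=L^{\rm c}_{m_jk}/L^{\rm d}_k,\qquad \mu_j=\min\{1,\lambda_j\}\ge1/\Lambda,\qquad \kappa_j(v)=c_vW_{vm_jk}/L^{\rm d}_k.$$

A *provider* is either a data copy $s\in\mathcal V$ or a result copy $(s,m)$. Opening provider $p$ incurs its storage cost $f_p$. Data copies at servers are free and always open. The unit service costs are

$$a_j(s)=\min_v\{\lambda_jd(i_j,v)+\kappa_j(v)+d(v,s)\},\qquad a_j(s,m_j)=\lambda_jd(i_j,s).$$

Results of other computations cannot serve $j$. For data providers, the triangle inequality gives

$$a_j(s')\le a_j(s)+d(s,s'),\qquad a_j(s)\ge\mu_jd(i_j,s).\tag{2}$$

A *placement* is a set $P$ of open providers. Its cost is $\sum_{p\in P}f_p+\sum_jr_j\min_{p\in P}a_j(p)$.

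**Lemma 1.** *The load vector of a loop-free strategy is a convex combination of load vectors of deterministic loop-free strategies. Under linear costs, strategies and placements can be converted into each other in polynomial time without increasing the cost.*

*Proof.* See Appendix A. ∎

The optimal cost is therefore at least

$$\mathrm{LP}=\min\Big\{\sum_pf_py_p+\sum_{j,p}r_ja_j(p)x_{jp}\ :\ \sum_px_{jp}=1,\ \ 0\le x_{jp}\le y_p\le1\Big\}.$$

Fix an optimal $(x,y)$. Write $A_j=\sum_pa_j(p)x_{jp}$, and let $\Phi=\sum_{s\in\mathcal V}f_sy_s$ be the fractional cost of the data copies.

A *$\rho$-rounding* is a randomized polynomial-time algorithm that returns a placement of expected cost at most $\rho\cdot\mathrm{LP}$. Applied to every object, it gives a $\rho$-approximation to (1). We ignore the arbitrarily small loss from finite-precision sampling. Our NP-hardness results also exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

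## 3 Arbitrary processors: a logarithmic threshold

Define $\gamma^-(\Lambda)$ and $\gamma^+(\Lambda)$ by

$$\gamma^-=1+2\Lambda e^{-\gamma^-},\qquad \gamma^+=2+e^{-2}+2\Lambda e^{-\gamma^+}.$$

### 3.1 Algorithm with ratio $\gamma^+$

Standard clustering guarantees that a nearby task has an open provider. Here that provider might hold the result of a different computation. We therefore form each cluster from providers of a single kind.

**Algorithm 1: Rounding with two kinds of provider**

1. Put $\gamma=\gamma^+(\Lambda)$. Represent the providers by disjoint half-open intervals of lengths $\gamma y_p$. Let $U_j$ be the union of their initial segments of lengths $\gamma x_{jp}$, so that $|U_j|=\gamma$.
2. Within the two units of $U_j$ that are cheapest for $j$, choose a *core* $O_j$ of length 1 that is entirely data or entirely result. Let $R_j$ be the largest distance from $i_j$ to a provider in $O_j$.
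3. Scan tasks by increasing $R_j$. Select a core if it is disjoint from all cores selected earlier.
4. Independently sample one uniform point from each selected core and a unit-rate Poisson process on the rest of the intervals. Open every provider that contains a sampled point.

**Theorem 1.** *For linear costs and symmetric links, Algorithm 1 is a $\gamma^+(\Lambda)$-rounding. With identical processors, running it with $\gamma=\gamma^+(1)<2.33$ gives a $2.33$-rounding for every $\Lambda$.*

*Proof.* See Appendix B. ∎

### 3.2 A matching lower bound

**Theorem 2.** *Fix a rational $\Lambda\ge1$ and $\rho<\gamma^-(\Lambda)$. For linear costs, symmetric links, and compression ratio $\Lambda$, approximating (1) within $\rho$ is NP-hard. This holds on trees of depth two with one object, one requester, and a workload matrix of rank two.*

*Proof.* See Appendix C. ∎

Rank two corresponds to workloads that draw on two resources, such as a CPU and a GPU.

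The defining equations give $\gamma^-=\ln\Lambda-\ln\ln\Lambda+O(1)$. Since $\gamma^+\ge\gamma^-$, they also give

$$\gamma^+-\gamma^-=\ln\frac{\gamma^--1}{\gamma^+-2-e^{-2}}=O(1/\ln\Lambda).$$

The table evaluates both bounds. The default packet sizes in the simulations of [1] have $\Lambda=2$.

| $\Lambda$ | 1 | 2 | 10 | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| NP-hard ratio | 1.46 | 1.71 | 2.55 | 5.99 | 12.10 |
| Attainable ratio | 2.33 | 2.48 | 3.07 | 6.20 | 12.20 |

## 4 Related processors: a doubly logarithmic ratio

### 4.1 Clustering and thinning

Result copies obey a metric, so the clustering of Shmoys, Tardos, and Aardal [18] applies to them.

**Lemma 2.** *Let $z\ge0$ weight the result providers. Suppose that, for each task $j$ in some set, the result providers with $a_j(p)\le\alpha_j$ have weight at least $\delta>0$. Then in polynomial time one can open result providers of total cost at most $\delta^{-1}\sum_pf_pz_p$ that serve each such $j$ within $3\alpha_j$.*

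Data copies are harder because a task has three separate tolerances: how far its data may travel, how far its result may travel, and how expensive its processor may be. The next lemma removes most of this variety. Put

$$q=\lceil\log_2\Lambda\rceil+1.$$

**Lemma 3 (Thinning).** *Let the processors be related. For each task $j$ in a set $J$, let $\alpha_j$ be zero or an integer power of two, and let $N_j$ be a nonempty set of data providers with $a_j(s)\le\alpha_j$. In polynomial time one can find $J^*\subseteq J$ such that:*

*(a) Every $j\in J$ has a proxy $j^*\in J^*$ with $a_j(s)\le8\alpha_j$ for all $s\in N_{j^*}$.*

*(b) Every node lies in at most $q^2$ of the sets $N_j$ with $j\in J^*$.*

*(c) Each $j\in J^*$ has a representative $s_j\in N_j$, and no node represents more than $q$ tasks.*

*Proofs.* See Appendix D. ∎

### 4.2 Algorithm with ratio $(1+o(1))\ln\ln\Lambda$

Property (b) alone leads to a ratio of about $\ln q^2$. Property (c) improves this to about $\ln q$, but representatives are affordable only if their fractional openings are not tiny. We therefore sample twice. The first sample discretizes the openings, and the second chooses the caches.

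Let $g=\ln q$. If $g<300$, then $\Lambda$ is bounded and we use Algorithm 1. Otherwise put

$$\xi=\frac{\ln(qg^3)}{1-132/g}=g+3\ln g+O(1).$$

**Algorithm 2: Thin and sample twice**

1. Let $\alpha_j$ be the least power of two that is at least $gA_j/128$, with $\alpha_j=0$ if $A_j=0$.
2. Use Lemma 2 to serve every task whose result providers within cost $\alpha_j$ have $y$-weight at least $1/g$.
3. Apply Lemma 3 to the other tasks, with $N_j=\{s\in\mathcal V:a_j(s)\le\alpha_j\}$. Call its output $J_1$.
4. Give each node $s$ an independent Poisson number $X_s$ of tokens, with mean $g^3y_s$. For each $j\in J_1$ such that $N_j$ has fewer than $g^3(1-132/g)$ tokens, open the cheapest data copy in $N_j$ and remove all tasks with proxy $j$.
5. Apply Lemma 3 to the remaining tasks, with radii $8\alpha_j$ and sets $N'_j=\{s\in N_{j^*}:X_s\ge1\}$. Call its output $J_2$.
6. Retain each token independently with probability $\xi/g^3$, and open a data copy at every node with a retained token. For each $j\in J_2$ such that $N'_j$ has no retained token, open its representative.

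**Theorem 3.** *For linear costs, symmetric links, and related processors, Algorithm 2 is a $\rho_{\rm rel}(\Lambda)$-rounding, where $\rho_{\rm rel}(\Lambda)=\ln\ln\Lambda+O(\ln\ln\ln\Lambda)$ as $\Lambda\to\infty$.*

*Proof.* See Appendix E. ∎

The constants are not optimized, and Theorem 1 gives the better number at practical compression ratios.

### 4.3 Lower bounds

**Theorem 4.** *Fix $\varepsilon>0$. The following hold for linear costs, symmetric links, one object, and workloads that do not depend on the node.*

*(a) With per-item billing, or with result caching forbidden, it is NP-hard to approximate (1) within $(1-\varepsilon)\ln\ln\Lambda$, and also within $(1-\varepsilon)\ln|\mathcal F|$. In these instances $\Lambda$ is at least exponential in $|\mathcal F|$.*

*(b) Under either billing, for every sufficiently large fixed $\Lambda$, it is NP-hard to approximate (1) within $(1-\varepsilon)\ln\ln\ln\Lambda$ on instances with compression ratio at most $\Lambda$.*

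*Proof.* See Appendix F. ∎

Part (a) matches Theorem 3, including the leading constant. For fixed $\Lambda$, or for per-bit billing with reuse, part (b) excludes a ratio independent of $\Lambda$ but does not match the upper bound.

## 5 The effect of computation reuse

Reuse adds decisions, so one might expect it to make optimization harder. Under per-bit billing, however, all the very small results of an object together occupy no more space than the object itself. They can be stored wherever the relaxation stores the data, which removes the processor from their routes.

**Theorem 5.** *For linear costs, symmetric links, and per-bit billing, put $\Lambda'=\min\{\Lambda,|\mathcal F|\}$. There is a $(\gamma^+(\Lambda')+6)$-rounding for arbitrary processors and a $(\rho_{\rm rel}(\Lambda')+6)$-rounding for related processors.*

*Proof.* See Appendix G. ∎

Combining this with Theorem 4(a) gives a separation in which each problem is compared with its own optimum.

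**Corollary 1.** *Consider linear costs, symmetric links, related processors, and per-bit billing. Without result caching, ratio $(1-\varepsilon)\ln|\mathcal F|$ is NP-hard for every $\varepsilon>0$. With result caching, ratio $(1+o(1))\ln\ln|\mathcal F|$ is attainable.*

## 6 Convex costs: capacity augmentation

The roundings above work for every choice of prices, which lets us apply them to congestion costs.

For each task, take two copies of the network, one for computation requests and one for data requests. Join each node of the first copy to its counterpart by an arc representing computation. Send one unit of flow from the requester in the first copy. The flow may exit at a provider $p$ in an amount at most $y_p$, where the variables $y_p$ are shared among tasks. All variables lie in $[0,1]$, and the loads are linear in them.

Let $\mathcal Q$ be the resulting polytope of load vectors. By Lemma 1 it contains the loads of every loop-free strategy. Thus minimizing $T$ over $\mathcal Q$ is a convex program whose value is at most the optimum of (1).

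**Theorem 6.** *Let costs be convex and links symmetric. Let $\rho$ be $\gamma^+(\Lambda)$, or the factor of Theorem 3 or 5 when its processor and billing assumptions hold. Given a rational $\ell\in\mathcal Q$ and $\varepsilon>0$, put $\rho'=\rho+\varepsilon$. In time polynomial in the input and $1/\varepsilon$, one can find with high probability a distribution over deterministic strategies whose mean loads satisfy*

$$\sum_{(u,v)}D_{uv}\Big(\frac{\bar F_{uv}}{2\rho'}\Big)+\sum_vC_v\Big(\frac{\bar G_v}{\rho'}\Big)+\sum_vB_v\Big(\frac{\bar Y_v}{\rho'}\Big)\le T(\ell).$$

*Proof.* See Appendix H. ∎

For M/M/1 queue lengths, dividing a load by a factor is the same as multiplying the service rate by it. Costs here are evaluated at mean loads, as in [1]. Unlike the strategies of [1], the distribution correlates decisions at different nodes, so it requires shared randomness.

## 7 Conclusion

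With linear costs and symmetric links, the cost of a cache-enabled computing network can be approximated within a factor that depends only on the compression ratio. The dependence is logarithmic for arbitrary processors and at most doubly logarithmic for related ones. With related processors and per-bit billing, reuse improves the attainable ratio exponentially as a function of the number of computations.

For related processors and fixed $\Lambda$, a gap remains between $\ln\ln\ln\Lambda$ and $\ln\ln\Lambda$. Our algorithms are centralized and offline, and we give no cost ratio for general convex costs without augmentation.

## Appendix A. Proof of Lemma 1

For each node and request type, independently draw one action according to the strategy's fractions. The outcome is deterministic and loop-free. A request meets each draw at most once, so its route has the same distribution as under the original strategy. Expected occupancies are also preserved. This proves the first statement.

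Under linear costs, fix the draws one at a time without increasing the conditional expected cost. The caches of the resulting strategy form a placement. Every route from task $j$ to provider $p$ costs at least $a_j(p)$, so the placement costs no more than the strategy.

Conversely, take a placement whose data copies are at the nodes $S$. Forward data requests along a shortest-path forest to $S$. For each computation, scale the link prices by its relative result size and add a virtual sink. Node $v$ reaches the sink at cost zero if it holds the result, and at cost $\kappa_j(v)+d(v,S)$ otherwise. Here $j$ is any task for this computation. Take a shortest-path tree to the sink in which the nodes holding the result exit directly. It serves every task at its cheapest service cost and has no loops. ∎

## Appendix B. Proof of Theorem 1

The expected number of sampled points in a set $I$ is $|I|$. Hence the expected opening cost is at most $\gamma\sum_pf_py_p$. If $I_0$ is the part of $I$ outside the selected cores, then

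$$\Pr[I\text{ has no sampled point}]=e^{-|I_0|}\prod_{O\text{ selected}}(1-|I\cap O|)\le e^{-|I|}.\tag{3}$$

Fix a task $j$. Let $Z$ be its unit service cost, and let $H$ be the largest cost in the cheapest two units of $U_j$.

The core $O_j$ meets a selected core $O_{j'}$, possibly itself, with $R_{j'}\le R_j$. Let $p$ be a provider in the intersection and let $p'$ be the provider sampled from $O_{j'}$. They are at distance at most $2R_j$, and they are both data copies or both copies of the result that $j$ requests.

For data copies, (2) gives $R_j\le\Lambda H$ and $a_j(p')\le H+2R_j$. For result copies, $\lambda_jR_j\le H$ and $a_j(p')\le H+2\lambda_jR_j$. In either case,

$$Z\le(1+2\Lambda)H.\tag{4}$$

Let $t(z)$ be the length of the part of $U_j$ with cost at most $z$. Then $t(z)\le2$ for $z<H$, and

$$\gamma A_j=\int_0^\infty(\gamma-t(z))\,dz.$$

By (3) and (4),

$$\mathbb E Z\le\int_0^{(1+2\Lambda)H}e^{-t(z)}dz\le\int_0^H\big(e^{-t(z)}+2\Lambda e^{-\gamma}\big)dz+\int_H^\infty\big(e^{-t(z)}-e^{-\gamma}\big)dz.$$

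For $0\le t\le2$ we have $t+e^{-t}\le2+e^{-2}$. By the definition of $\gamma^+$, the first integrand on the right is therefore at most $\gamma-t(z)$. So is the second, because $e^{-t}$ is 1-Lipschitz on $t\ge0$. Thus $\mathbb EZ\le\gamma A_j$, which proves the first claim.

With identical processors, $a_j(s)=\kappa_j+\mu_jd(i_j,s)$. For data copies this gives $a_j(p')\le H+2\mu_jR_j\le3H$. Hence (4), and the rest of the proof, hold with $\Lambda$ replaced by 1. ∎

## Appendix C. Proof of Theorem 2

Dinur and Steurer [19] proved that, for every $\varepsilon>0$, set cover on $n$ elements is NP-hard to approximate within $(1-\varepsilon)\ln n$. We contradict this by the iterative method of [14], assuming a $\rho$-approximation with $1\le\rho<\gamma^-$.

**Constants.** At $\tau=\gamma^--1$, the function $\tau\beta+1+2\Lambda e^{-\beta}$ is minimized at $\beta=\gamma^-$, with value $\gamma^-(1+\tau)>\rho(1+\tau)$. By continuity, there are rationals $\tau>0$ and $\eta,\delta\in(0,1)$ such that, with $M=\rho(1+\tau+2\eta\Lambda)$,

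$$\tau\beta+1+2\Lambda e^{-\beta}\ge M+2\Lambda\delta\qquad\text{for all }\beta\ge0.\tag{5}$$

**Network.** Guess the minimum cover size $\omega$ by trying all values. Suppose the elements $1,\dots,n'$ are still uncovered.

Join a hub to one node for each set, and to a server, by links of price 1. For each set $s$ and uncovered $e\in s$, attach a leaf $v_{s,e}$ to $s$ at price 0. Give this leaf label $e$, and give all other nodes label 0. Storage has price $b=\tau n'/\omega$ at set nodes and $(M+1)n'\ge b$ elsewhere. All processor prices are 1.

The data has size 1. Each element $e$ has $\nu=\lceil\Lambda(1+2\Lambda)/b\rceil$ distinct computations, which is polynomially many. Each has result size $1/\Lambda$ and is requested by the hub at rate $\Lambda/\nu$. Its workload at a node with label $e'$ is

$$\eta\,(K^{e-e'}+K^{e'-e}),\qquad K=3/\eta.$$

This matrix has rank at most two; similar geometric encodings appear in [20]. Its entries equal $2\eta$ if $e=e'$ and are at least 3 otherwise.

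**One round.** Storing the data on a minimum cover and computing at matching leaves costs at most $n'(\tau+1+2\eta\Lambda)$. By Lemma 1, the algorithm yields a placement of cost at most $Mn'$. This placement caches data only at set nodes. Suppose it uses $\beta\omega$ sets and leaves a fraction $\zeta$ of the $n'$ elements uncovered.

A computation whose result is cached pays at least $b/\Lambda\ge(1+2\Lambda)/\nu$ for storage, under either billing. Any other computation pays at least $1/\Lambda$ per unit rate, since it has processing cost at least 3 or sends its result across a hub link. If its element is uncovered, it pays at least $2+1/\Lambda$, since data reaches a matching leaf only by crossing two hub links. Therefore

$$\tau\beta+1+2\Lambda\zeta\le M.$$

It follows that $\beta\le\beta_0:=M/\tau$ and, by (5),

$$\zeta\le e^{-\beta}-\delta\le e^{-\beta-\delta}\le e^{-(1+\delta/\beta_0)\beta}.$$

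**Iteration.** Every round makes progress, since $\zeta\le1-\delta$. Repeat until all elements are covered. At least one element remains before the last round, so the values of $\beta$ in the earlier rounds sum to at most $\ln n/(1+\delta/\beta_0)$. The cover has size at most

$$\omega\Big(\frac{\ln n}{1+\delta/\beta_0}+\beta_0\Big),$$

which implies P = NP by [19]. ∎

## Appendix D. Proofs of Lemmas 2 and 3

**Lemma 2.** Scan tasks by increasing $\alpha_j$. Select a task if its set of result providers within cost $\alpha_j$ is disjoint from the sets selected earlier. Open the cheapest provider in each selected set. Disjointness and the weight assumption give the opening bound. Any other task $j$ shares a provider with a selected task $j'$ for the same computation. The triangle inequality bounds its service cost by $\alpha_j+2\alpha_{j'}\le3\alpha_j$. ∎

**Lemma 3.** Write $\kappa_j(v)=w_j\pi_v$, and define

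$$\theta_\alpha(s)=\min\{\pi_v:d(v,s)\le\alpha\}.$$

The definition of $a_j$ gives

$$a_j(s)\le\alpha\ \Longrightarrow\ w_j\theta_\alpha(s)\le\alpha.\tag{6}$$

Computing at a node that attains $\theta_\alpha(s)$ gives

$$\lambda_j\le1\ \Longrightarrow\ a_j(s)\le\lambda_jd(i_j,s)+2\alpha+w_j\theta_\alpha(s).\tag{7}$$

Put $R_j=\alpha_j2^{\lceil\log_2(1/\mu_j)\rceil}$. Then $\alpha_j\le R_j\le2^{q-1}\alpha_j$ and $\mu_jR_j\le2\alpha_j$. By (2), $N_j$ lies within distance $R_j$ of $i_j$. Choose $s_j\in N_j$ to *maximize* $\theta_{\alpha_j}$, and call the maximum $\theta_j$.

Scan tasks in increasing lexicographic order of $(R_j,\theta_j)$. Discard $j$, with proxy $j'$, if an earlier kept task $j'$ has $N_j\cap N_{j'}\ne\emptyset$ and satisfies one of the following:

- (i) $R_{j'}\le\alpha_j$;
- (ii) $\alpha_{j'}=\alpha_j$ and $\theta_{j'}\le\theta_j$.

Otherwise keep $j$ as its own proxy. Let $J^*$ be the set of kept tasks.

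*Property (a).* Let $j$ be discarded with proxy $j'$, and take $s_0\in N_j\cap N_{j'}$ and $s\in N_{j'}$. Then $d(s_0,s)\le2R_{j'}\le2R_j$.

If (i) holds, (2) gives $a_j(s)\le3\alpha_j$. If $\lambda_j\ge1$, then $R_j=\alpha_j$, so (i) holds automatically. In the remaining case, (ii) holds and $\lambda_j<1$. Then

$$\lambda_jd(i_j,s)\le\lambda_jd(i_j,s_0)+2\lambda_jR_j\le5\alpha_j.$$

By (6), we also have $w_j\theta_{\alpha_j}(s)\le w_j\theta_{j'}\le w_j\theta_j\le\alpha_j$. Now (7) gives $a_j(s)\le8\alpha_j$.

*Property (b).* Consider the kept tasks whose sets contain a node $s$, and let $R$ be the value of $R_j$ for the first of them. If $R=0$, rule (i) leaves only that task.

Otherwise, rule (i) and the scanning order imply $\alpha_j\le R\le R_j\le2^{q-1}\alpha_j$ for all these tasks. Hence $\alpha_j$ takes at most $q$ values, as does $R_j/\alpha_j$. Two of these tasks with the same $(\alpha_j,R_j)$ would be scanned in order of $\theta_j$, and rule (ii) would discard the later one. So there are at most $q^2$ of them.

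*Property (c).* Kept tasks represented by $s$ have $s\in N_j$, so they have at most $q$ values of $\alpha_j$. Two with the same $\alpha_j$ would have the same $\theta_j=\theta_{\alpha_j}(s)$, and rule (ii) would discard the later one. ∎

## Appendix E. Proof of Theorem 3

Assume $g\ge300$.

**Service cost.** Tasks handled in Step 2 are served within $3\alpha_j$, and those removed in Step 4 within $8\alpha_j$. For every remaining task, $N'_j$ is nonempty and all its nodes have service cost at most $8\alpha_j$. Thus Step 5 is a valid use of Lemma 3.

Step 6 opens a node in every $N'_j$ with $j\in J_2$. Consequently every task is served within $64\alpha_j\le gA_j$.

**Step 2.** By Lemma 2, its opening cost is at most $g$ times the fractional cost of the result copies.

**Step 4.** By Markov's inequality, providers with $a_j(p)>\alpha_j$ carry at most $128/g$ of the assignment of $j$. Every task that reaches Step 3 therefore has

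$$y(N_j)\ge1-129/g\ge1/2.$$

The number of tokens in $N_j$ is Poisson with mean $g^3y(N_j)$. If it is below $g^3(1-132/g)$, it is below $1-3/g$ times its mean. By the Chernoff bound, this has probability at most

$$\exp\Big(-\frac12\cdot\frac9{g^2}\cdot\frac{g^3}2\Big)\le q^{-2}.$$

The cheapest node of $N_j$ costs at most $2\sum_{s\in N_j}f_sy_s$. By Lemma 3(b), the expected cost of Step 4 is at most $q^{-2}\cdot2q^2\Phi=2\Phi$.

**Step 6.** Condition on the token counts. This fixes $J_2$ and its representatives. Each $N'_j$ has at least $g^3(1-132/g)$ tokens, so it retains none with probability at most

$$e^{-\xi(1-132/g)}=\frac1{qg^3}.$$

Every representative holds a token and represents at most $q$ tasks. The conditional expected cost of Step 6 is therefore at most

$$\frac{\xi}{g^3}\sum_sf_sX_s+\frac{q}{qg^3}\sum_{s:X_s\ge1}f_s\le\frac{\xi+1}{g^3}\sum_sf_sX_s.$$

The expectation of the right side is $(\xi+1)\Phi$.

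Since $\xi\ge g$, the total expected cost is at most $(\xi+3)\mathrm{LP}$. Finally, $g=\ln\ln\Lambda+O(1)$. ∎

## Appendix F. Proof of Theorem 4

Take a set cover instance with $n$ elements and sets of size at most $\Delta$. Its optimum $\omega$ is at least $n/\Delta$. Fix a small rational $\eta\in(0,1)$ and put $K=\lceil\Delta/\eta\rceil$.

Color the elements with $1,\dots,h$ so that distinct elements of the same color are more than $K$ hops apart in the element–set incidence graph. Put $\Gamma=K^{h+1}$.

**Network.** Give every link of the incidence graph price $\Gamma$, and join a server to every set node at price $K\Gamma$. For each $e\in s$ of color $t$, attach to $s$ a leaf $v_{s,e}$ of color $t$, with link price $K^t$ and processor price $K^{-t}$. All other processors have price 1. Storage has price 1 at set nodes and $n$ elsewhere.

The data has size 1. An element of color $t$ requests $\nu$ computations of its own from its own node. Each has workload $K^{2t}$, result size $K^t/\Gamma$, and rate $\eta K^{-t}/(\Delta\nu)$. The compression ratio is at most $K^h$.

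Take $\nu=1$ for part (a) and $\nu=K^h$ for part (b). In both cases, any permitted result copy costs at least $1/\nu$.

**From a cover to a placement.** Store the data on a minimum cover. Serve an element $e$ of color $t$ by computing at $v_{s,e}$, where $s$ is a chosen set containing $e$. The unit cost is

$$\frac{K^t}{\Gamma}(\Gamma+K^t)+K^t+K^t\le4K^t.$$

The total cost is at most $\omega+4\eta n/\Delta\le(1+4\eta)\omega$.

**From a placement to a cover.** A placement that caches data outside the set nodes costs at least $n$, and a cover of size at most $n$ is immediate. Otherwise, let $e$ be an element of color $t$ that lies in no set holding the data. Computing its request costs at least $K^{t+1}$ per unit rate at every node:

- At a node that is not one of the attached leaves, or at a leaf of smaller color, processing costs at least $K^{2t-(t-1)}=K^{t+1}$.
- At a leaf of larger color, the data crosses a link of price at least $K^{t+1}$.
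- At a leaf $v_{s,e'}$ of color $t$ with $e'\ne e$, the result travels a distance of at least $K\Gamma$, which costs at least $K^{t+1}$.
- At a leaf $v_{s,e}$, the data travels a distance of at least $\Gamma\ge K^{t+1}$.

Each computation of $e$ therefore pays at least $\eta K/(\Delta\nu)\ge1/\nu$ for service, or at least $1/\nu$ for a result copy. So every uncovered element pays at least 1. Adding one set for each gives a cover whose size is at most the cost of the placement.

Hence a $\rho$-approximation to (1) gives a $(1+4\eta)\rho$-approximation to set cover.

**Part (a).** Take $\Delta=h=n$, with all colors distinct. All numbers have polynomial bit length. We have $|\mathcal F|=n$ and $\Lambda=K^n$, so $\ln\ln\Lambda=(1+o(1))\ln n$. For small enough $\eta$, both claims follow from [19].

**Part (b).** Chlebík and Chlebíková [21] proved that, for an absolute constant $C$ and all large $B$, minimum dominating set in graphs of degree at most $B$ is NP-hard to approximate within $\ln B-C\ln\ln B$.

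The closed neighborhoods form a set cover instance whose incidence graph has degree at most $\Delta=B+1$. Greedy coloring uses $h\le\Delta^{K+1}$ colors. Both $\nu$ and the compression ratio are then at most the constant $\Lambda_\Delta=K^{\Delta^{K+1}}$, and

$$\ln\ln\ln\Lambda_\Delta=(1+o(1))\ln\Delta.$$

Choose the largest $\Delta$ with $\Lambda_\Delta\le\Lambda$. Then $\ln\Delta=(1-o(1))\ln\ln\ln\Lambda$, and the claim follows for small enough $\eta$. ∎

## Appendix G. Proof of Theorem 5

Call a computation *light* if its relative result size is below $1/|\mathcal F|$. The tasks of the other computations have compression ratio at most $\Lambda'$ and relaxation value at most $\mathrm{LP}$. Serve them by Theorem 1 or Theorem 3.

For each light $m$, put $z_{(s,m)}=y_{(s,m)}+y_s$ if $s$ is not a server, and $z_{(s,m)}=y_{(s,m)}$ if it is. The relative sizes of the light results sum to at most 1. Under per-bit billing, the added weights therefore cost at most $\Phi$, so $\sum_pf_pz_p\le\sum_pf_py_p$.

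For a light task $j$, put $\alpha_j=2A_j$. The providers within cost $\alpha_j$ carry at least half of its assignment. If they include a server's data copy, use that copy.

Otherwise, note that $a_j(s,m_j)\le a_j(s)$ by (2). The result providers within cost $\alpha_j$ thus have $z$-weight at least $1/2$. Lemma 2 serves all such tasks within $6A_j$, at opening cost at most $2\sum_pf_py_p$. The light tasks add at most $6\,\mathrm{LP}$ in total. ∎

## Appendix H. Proof of Theorem 6

Merge the two directions of each link into one load coordinate. Every vector $\psi\ge0$ then defines linear costs with symmetric links. The compression ratio, the billing rule, and relatedness of the processors do not depend on $\psi$.

Decomposing the flows behind $\ell$ into paths and cycles shows that the relaxation values at prices $\psi$ sum, over all objects, to at most $\psi\cdot\ell$. The rounding therefore returns a deterministic strategy whose load vector $z$ satisfies $\mathbb E[\psi\cdot z]\le\rho\,\psi\cdot\ell$.

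Following [17], consider the system

$$\psi\ge0,\qquad\rho'\,\psi\cdot\ell\le1,\qquad\psi\cdot z\ge1\ \text{ for every deterministic load vector }z.$$

If $\psi$ satisfies the first two conditions, one run of the rounding finds a violated constraint with probability at least $1-\rho/\rho'$, by Markov's inequality. So the system is infeasible, and repeated runs give a separation oracle that succeeds with high probability. The ellipsoid method then finds polynomially many vectors $z$ whose constraints already make the system infeasible.

Some convex combination of these vectors is at most $\rho'\ell$ in every coordinate. Otherwise, a separating hyperplane would give $\psi\ge0$ with $\min_z\psi\cdot z>\rho'\psi\cdot\ell$, and a rescaling of $\psi$ would satisfy their constraints. A linear program finds the combination, which is the required distribution.

Let $F,G,Y$ be the loads of $\ell$. The processor and storage terms are bounded by monotonicity. For a link, put $D=D_{uv}=D_{vu}$. A convex function with $D(0)=0$ is superadditive, so

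$$D\Big(\frac{\bar F_{uv}}{2\rho'}\Big)+D\Big(\frac{\bar F_{vu}}{2\rho'}\Big)\le D\Big(\frac{F_{uv}+F_{vu}}2\Big)\le D(F_{uv})+D(F_{vu}).$$

Summing over links and nodes completes the proof. ∎
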